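# Nonconvex Optimization under Minimal Continuity: The Optimal Complexity Exponent in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multi-block nonconvex problems with linear constraints in which only the last block of the objective is Lipschitz continuous. Yuan (2025) showed that an ADMM finds an $\epsilon$-critical point of such a problem with $O(\epsilon^{-3})$ oracle calls. We lower the exponent in every dimension, provided that one sublevel set is bounded. Let $d$ be the dimension of the affine constraint space. Our deterministic method needs $O(\epsilon^{-\alpha(d)-\theta})$ calls for any $\theta>0$, where $\alpha(d)=3-3/(d-1)$ for $d\ge4$ and $\alpha(d)=2$ for $d\le 4$. It confines a proximal gradient sequence between walls whose resolution follows the curvature of the last block. For every $d\ge7$ we prove that no deterministic method has a smaller exponent. Without a bound on the radius of the sublevel set, the exponent $3$ cannot be lowered for any $d\ge8$.

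## 1 Introduction

The problem studied in this paper is

$$\min_{x_1,\dots,x_n}\ F(x)\triangleq\sum_{i=1}^n\,[f_i(x_i)+h_i(x_i)]\quad\text{s.t.}\quad Ax\triangleq\sum_{i=1}^nA_ix_i=b, \tag{1}$$

with $n\ge2$, $x_i\in\mathbb R^{d_i}$ and $b\in\mathbb R^m$. Each $f_i$ is smooth and may be nonconvex. Each $h_i$ is proper and lower semicontinuous. For $i<n$, the function $h_i$ may be nonconvex, discontinuous and extended-valued. Following Yuan (2025), we call $(x,z)$ an *$\epsilon$-critical point* if

$$\mathrm{Crit}(x,z)\triangleq\|Ax-b\|+\sum_{i=1}^n\mathrm{dist}\big(0,\nabla f_i(x_i)+\partial h_i(x_i)+A_i^{\mathsf T}z\big)\le\epsilon .$$

▶ **Nonconvex ADMM.** Classical analyses need one smooth block (Li & Pong, 2015). Yuan (2025) allows the last block to contain a convex Lipschitz term. His IPDS-ADMM has complexity $O(\epsilon^{-3})$, the order known for variable smoothing (Böhm & Wright, 2021). Zhang et al. (2026) reach this order for Lipschitz terms that need not be convex. The order $\epsilon^{-2}$ has been obtained under further geometric conditions: normal compatibility on a compact manifold (Si et al., 2026), or prox-regularity with graph subtransversality (Lin et al., 2026). These conditions need not hold for Problem (1).

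▶ **Complexity in Fixed Dimension.** For smooth functions, gradient descent is optimal when the dimension may grow with $1/\epsilon$ (Carmon et al., 2020). On a cube of fixed dimension it is not. Vavasis (1993) improved it by a preliminary grid search. Bubeck & Mikulincer (2020) improved it further by alternating gradient steps with searches on cutting hyperplanes. Hollender & Zampetakis (2023) obtained tight bounds in the plane.

Our algorithm takes its outline from the "cut and flow" method of Bubeck and Mikulincer, which parallels the separator method of Llewellyn et al. (1989) for graphs. Our lower bound starts from the classical adversary that extends a path through unqueried territory (Hirsch et al., 1989; Vavasis, 1993).

**Table 1.** Results for problems without a smooth block. Here $\theta>0$ is arbitrary.

| Reference | Lipschitz term | Further conditions | Complexity |
|---|---|---|---|
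| Yuan (2025) | convex | | $O(\epsilon^{-3})$ |
| Zhang et al. (2026) | nonconvex | | $O(\epsilon^{-3})$ |
| Si et al. (2026) | convex | manifold, normal compatibility | $O(\epsilon^{-2})$ |
| Lin et al. (2026) | prox-regular | prox-regular set, subtransversality | $O(\epsilon^{-2})$ |
| Theorem 4.3(a) | convex | fixed $d\ge4$ and radius | $O(\epsilon^{-3+3/(d-1)-\theta})$ |
| Theorem 4.3(b) | nonconvex | fixed $d\ge3$ and radius | $O(\epsilon^{-3+3/d-\theta})$ |
| Theorem 5.5(a) | convex | fixed $d\ge7$ and radius | $\Omega(\epsilon^{-3+3/(d-1)+\theta})$ |

▶ **Existing Challenges.** A grid of function values is useless for Problem (1), because $F$ may be infinite almost everywhere. Proximal calls can replace function values, but they may return points on the wrong side of an earlier cut. The same nonlocality complicates lower bounds, since a proximal call with a long stepsize comes close to minimizing $h_i$ globally.

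▶ **Our Contributions.** **(i)** We give a method whose exponent is below $3$ in every dimension, even if $h_n$ is nonconvex (Sections 3 and 4). **(ii)** For convex $h_n$ and $d\ge7$, we prove that its exponent is optimal among deterministic methods (Section 5). **(iii)** We show that for $d\ge8$ any such improvement must depend on the radius of a sublevel set (Section 5).

▶ **Assumptions.**

**Assumption 1.1.** Every $\nabla f_i$ is $L_f$-Lipschitz, with $L_f>0$, and $\inf F>-\infty$.

**Assumption 1.2.** The functions $f_n$ and $h_n$ are Lipschitz with constants $C_f$ and $C_h$, and $h_n$ is convex.

**Assumption 1.3.** The matrix $A_n$ is surjective.

**Assumption 1.4.** One oracle call returns a value of some $f_i$, $\nabla f_i$ or $h_i$, or an element of
$$\mathrm{Prox}_i(v;t)\triangleq\arg\min_y\,\{h_i(y)+\tfrac1{2t}\|y-v\|^2\}.$$

**Assumption 1.5.** We are given a feasible $x^0\in\mathrm{dom}\,F$ and a number $R\ge1$ such that $\|x\|\le R$ for every feasible $x$ with $F(x)\le F(x^0)+1$.

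**Remarks.** **(i)** Assumptions 1.1–1.4 are the setting of Yuan (2025), except that we also use function values. **(ii)** Assumption 1.5 holds for some $R$ whenever $F$ has bounded sublevel sets. Yuan imposes a qualitative boundedness assumption, which his complexity proof does not need. Ours needs the radius, and Theorem 5.5(b) shows why. **(iii)** Any point of $\mathrm{dom}\,F$ can be made feasible by changing its last block. **(iv)** Each $f_i+h_i$ is bounded below, so $\mathrm{Prox}_i(v;t)\neq\emptyset$ for $t<1/L_f$.

▶ **Notations.** We set
$$d\triangleq\sum_id_i-m,\qquad \bar d\triangleq\max\{d,4\},\qquad \alpha(d)\triangleq3-\frac3{\bar d-1}.$$
The symbol $\partial$ denotes the limiting subdifferential, $\mathbb B(p,r)$ a closed ball, and $A_n^\dagger$ the pseudoinverse. Cubes and boxes are closed and parallel to the axes. The *data* are the dimensions, $A$, $L_f$, $C_f$, $C_h$ and $R$. Constants $C,C_0,C_1,\dots$ depend only on the data unless stated otherwise, and $C$ may change between occurrences.

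## 2 Motivating Applications

Both examples are among those of Yuan (2025). In both, $d$ is independent of the number of samples.

▶ **Sparse PCA.** Let $x_1=Y$ and $x_2=V$ be $p\times r$ matrices, constrained by $V-Y=0$. Take $f_1(Y)=-\|DY\|_F^2$, let $h_1$ be the indicator of $\{Y^{\mathsf T}Y=I\}$, and let $h_2$ be a positive multiple of $\|V\|_1$. All assumptions hold, and $d=pr$.

▶ **Dual Principal Component Pursuit.** To minimize $\|Gv\|_1$ over unit vectors, take $x_1=v$, $x_2=Gv$, $h_2=\|\cdot\|_1$, and let $h_1$ be the indicator of the sphere. Then $d=\dim v$. The sphere may be replaced by any nonempty compact set with a computable projection.

## 3 The Proposed Algorithm

Proximal gradient steps on a penalty function either find an approximate critical point or lower the value by $\tau$ within $O(\tau\epsilon^{-3})$ calls. We show that about $\tau^{-(\bar d-2)}$ calls bound the objective from below, to accuracy $\tau$, on a suitable hyperplane. Once the iterates are below this bound, they cannot cross the hyperplane. Equating the two costs gives the exponent $\alpha(d)$.

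### 3.1 Penalization Strategy

For $\epsilon\in(0,1)$, put
$$S(x)=\sum_if_i(x_i)+\frac{\|Ax-b\|^2}{2\epsilon},\qquad \Phi=S+\sum_ih_i,\qquad L=2\Big(L_f+\frac{1+\|A\|^2}{\epsilon}\Big).$$
A *descent step* from $x$ computes $x_i^+\in\mathrm{Prox}_i(x_i-\nabla_iS(x)/L;\,1/L)$ for all $i$.

Next we introduce coordinates on the constraint space. Let the columns of $Z$ be an orthonormal basis of $\ker A_n$. Define
$$\pi(x)=(x_1,\dots,x_{n-1},Z^{\mathsf T}x_n)\in\mathbb R^d,\qquad X(u,y)=\Big(u,\ Zy+A_n^\dagger\big(b-\textstyle\sum_{i<n}A_iu_i\big)\Big).$$
The linear map $\pi$ is nonexpansive. The point $X(\xi)$ is feasible, and $\pi(X(\xi))=\xi$. The reduced objective $P\triangleq F\circ X=\Phi\circ X$ splits as
$$P=H+\varphi+g .$$
Here $H(u,y)=\sum_{i<n}h_i(u_i)$. The function $\varphi$ collects the $f_i$ and has a Lipschitz gradient. The function $g$ comes from $h_n$ and is convex and Lipschitz. A proximal point of $H$ costs $n-1$ calls.

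**Lemma 3.1.** (Proof in Appendix A.1) For $x\in\mathrm{dom}\,F$:

(a) $\Phi(x^+)\le\Phi(x)-\frac L4\|x^+-x\|^2$.

(b) If $L\|x^+-x\|\le\epsilon$ and $z=(Ax^+-b)/\epsilon$, then $\mathrm{Crit}(x^+,z)\le C_0\epsilon$.

(c) $P(\pi(x))\le\Phi(x)+C\epsilon$.

### 3.2 Probing Strategy

We measure the curvature of $g$ by second differences. For $c\in\mathbb R^d$ and $\delta,\rho>0$, let
$$\omega(c,\delta)=\sum_{i=1}^d\,[g(c+\delta e_i)+g(c-\delta e_i)-2g(c)],$$
$$M(c,\rho)=1+\sum_{\delta\in2^{\mathbb Z},\ \rho\le\delta\le1}\frac{\omega(c,\delta)}{\delta^2},\qquad W(c,\rho)=\rho^2M(c,\rho).$$
A cube $Q$ with center $c$ and side $\rho$ has *weight* $W(Q)=W(c,\rho)$. We attach to it the functions
$$E_Q(\xi)=M(c,\rho)\,(\rho^2+\|\xi-c\|^2),\qquad \ell_Q(\xi)=\varphi(c)+g(c)+\langle\nabla\varphi(c)+\hat\zeta,\ \xi-c\rangle,$$
where $\hat\zeta_i=(g(c+\rho e_i)-g(c))/\rho$.

**Lemma 3.2.** (Proof in Appendix A.2) There are constants $C$, $C_1\ge L_f$ and $C_2$ such that:

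(a) $W(c,\rho)\le C(\rho+\rho^2)$.

(b) $|\varphi+g-\ell_Q|\le C_1E_Q$ on $\mathbb R^d$. Also $W(c',\|\xi-c'\|)\le C_1E_Q(\xi)$ for all $c'\in Q$ and $\xi\ne c'$.

(c) If $Q$ is split into $\lambda^d$ equal cubes, where $\lambda\ge2$ is an integer, their total weight is at most $C_2\lambda^{d-2}(\log_2\lambda)\,W(Q)$.

To *probe* $Q$ with strength $\kappa\ge1$ is to compute a minimizer $\xi_Q$ and the minimum $V_Q$ of $H+\ell_Q+2C_1\kappa E_Q$ over $\mathbb R^d$. This is a proximal step for $H$ with stepsize below $1/L_f$. Lemma 3.2(b) gives
$$P(\xi_Q)+C_1\kappa E_Q(\xi_Q)\ \le\ V_Q\ \le\ P(\xi)+3C_1\kappa E_Q(\xi)\qquad\text{for all }\xi. \tag{2}$$

**Lemma 3.3.** (Proof in Appendix A.3) For each integer $\lambda\ge2$ there is $B\ge2$, depending only on $\lambda$ and the data, with the following property. Let $Q_0\supset\dots\supset Q_l$ be cubes whose sides decrease by the factor $\lambda$, with $W(Q_l)\le\tau$. Probe them with strength $\kappa$. If $c\ne\xi$ lie in $Q_0$ and the segment $[c,\xi]$ meets $Q_l$, then
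$$\min_jV_{Q_j}\le P(\xi)+B\kappa\,\big[W(c,\|\xi-c\|)+\tau\big].$$

### 3.3 Wall Strategy

Fix integers $\lambda\ge2$ and $q\ge1$, and a threshold $\tau\in(0,1)$. Given a cube $\mathcal C$, split it into $\lambda^d$ equal cubes, split each of these, and so on, $q$ times in all. We call $\mathcal C$ and all these cubes *coarse*.

For each coordinate $i$, the smallest coarse cubes form $\lambda^q$ layers orthogonal to $e_i$. For each such layer $\mathcal T_0$, repeat the following for $l=0,1,\dots$

1. Call a cube of $\mathcal T_l$ *heavy* if its weight exceeds $\tau$.
2. If no cube is heavy, stop. The *wall* is the intersection of $\mathcal C$ with the middle hyperplane of the layer $\mathcal T_l$.
3. Otherwise split each heavy cube into $\lambda^d$ cubes. The new cubes form $\lambda$ layers orthogonal to $e_i$. Let $\mathcal T_{l+1}$ be a layer of least total weight.

Let $\mathcal T(\mathcal C)$ consist of the coarse cubes and the cubes of all the families $\mathcal T_l$. Put $K=\lambda^q/2$.

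**Lemma 3.4.** (Proof in Appendix A.4) Let $\mathcal C$ have side $\rho\le2R$. Suppose that $C_2\log_2\lambda\le\lambda^\gamma$, where $\gamma>0$.

(a) The construction examines $O(\tau^{-(\bar d-2+\gamma)})$ cubes. The constant depends on $\lambda$, $q$, $\gamma$ and the data.

(b) The walls divide $\mathcal C$ into boxes with sides at most $\rho/K$.

(c) Every point of a wall lies in all cubes of a chain $\mathcal C=Q_0\supset\dots\supset Q_l$ in $\mathcal T(\mathcal C)$, with side ratio $\lambda$ and $W(Q_l)\le\tau$.

### 3.4 The Main Algorithm

> **Algorithm 1: Proximal descent with curvature-adapted walls.**
>
> Start from $x^0$ and $\mathcal R_0=[-R,R]^d$. For $k=0,1,\dots$:
>
> **S1)** Choose a cube $\mathcal C_k\supseteq\mathcal R_k$ of side $2RK^{-k}$ and build its walls.
>
> **S2)** Probe, with strength $\kappa_k=B^k$, every cube of $\mathcal T(\mathcal C_k)$ that meets $\mathcal R_k$. Let $V_k$ be the least value found, attained by the cube $Q$.
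>
> **S3)** Set $\bar x^k=X(\xi_Q)$ if $V_k<\Phi(x^k)$, and $\bar x^k=x^k$ otherwise.
>
> **S4)** Take $\lceil8L\mu/\epsilon^2\rceil$ descent steps from $\bar x^k$. If a step has $L\|x^+-x\|\le\epsilon$, **return** $(x^+,(Ax^+-b)/\epsilon)$. Otherwise call the last point $x^{k+1}$.
>
> **S5)** Among the boxes cut out by the walls, choose one containing $\pi(x^{k+1})$. Let $\mathcal R_{k+1}$ be its intersection with $\mathcal R_k$.

### 3.5 Choosing the Parameters

Given $\theta>0$, let $\gamma=\min\{\theta/4,1/\bar d\}$. Choose $\lambda\ge2$ with $C_2\log_2\lambda\le\lambda^\gamma$, take $B$ from Lemma 3.3, and then choose $q$ so that $K\ge B^{2/\gamma}$. None of these depends on $\epsilon$. Finally, set
$$\tau=\epsilon^{3/(\bar d-1)},\qquad\mu=\epsilon^{-3\gamma}\tau,\qquad k^*=\lceil\log_K(2R/\tau)\rceil .$$
We have $\kappa_{k^*+1}\le B^2(2R/\tau)^{\gamma/2}$. Thus, for all small $\epsilon$,
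$$\epsilon\le\tau\le\mu\le1,\qquad \kappa_k\le\epsilon^{-\gamma}\quad(k\le k^*+1). \tag{3}$$

## 4 Global Convergence

We show that the algorithm stops by round $k^*$. The proof maintains a barrier condition: a point outside the current box may have a low value, but not low enough to attract a proximal step taken inside. The condition is

$$\pi(x^k)\in\mathcal R_k,\qquad P(\xi)+\kappa_kW(c,\|\xi-c\|)>\Phi(x^k)+\mu\quad\text{for all }c\in\mathcal R_k,\ \xi\notin\mathcal R_k. \tag{$I_k$}$$

In this section $\epsilon$ is below a threshold that depends only on $\theta$ and the data.

**Lemma 4.1.** (Proof in Appendix B.1, Confinement) Suppose that $k\le k^*$ and $(I_k)$ holds. Then $\pi$ maps $\bar x^k$ and all iterates of S4 into $\mathcal R_k$. If round $k$ does not return, then
$$\Phi(x^{k+1})<\min\{V_k,\Phi(x^k)\}-2\mu. \tag{4}$$

**Lemma 4.2.** (Proof in Appendix B.2, Persistence of the Barrier) Condition $(I_0)$ holds. If $k\le k^*$, $(I_k)$ holds and round $k$ does not return, then $(I_{k+1})$ holds.

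**Theorem 4.3.** (Proof in Appendix B.3) Let Assumptions 1.1–1.5 hold, and let $\theta>0$.

(a) Algorithm 1 returns a $C_0\epsilon$-critical point after
$$O\big(\epsilon^{-\alpha(d)-\theta}\big)$$
oracle calls. The constant depends only on $\theta$ and the data. Running it with $\epsilon/C_0$ gives an $\epsilon$-critical point at the same order of cost.

(b) If $h_n$ is Lipschitz but not convex, a variant achieves the same with $\alpha(d+1)$ in place of $\alpha(d)$.

**Remark 4.4.** For example, $\alpha(4)=2$, $\alpha(7)=5/2$ and $\alpha(10)=8/3$. The constant in our analysis grows at least exponentially with $d$. The theorem therefore concerns high accuracy at fixed dimension, and does not suggest replacing ADMM on large problems.

## 5 A Matching Lower Bound

We use two blocks, $x_1=(u,s)\in\mathbb R^{d-1}\times\mathbb R$ and $x_2=y\in\mathbb R$, and the problems
$$\min\ h_1(u,s)+2|y|\quad\text{s.t.}\quad s-y=0,\qquad x^0=0. \tag{5}$$
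The method knows everything except $h_1$. A *query* specifies a point $(v,\varsigma)$. It asks either for $h_1(v,\varsigma)$, or for an element of $\mathrm{Prox}_1((v,\varsigma);t)$ with any $t>0$. Ties are broken lexicographically. We call $v$ the *center* of the query.

The function $h_1$ will be the minimum of finitely many *pieces*. A piece is a function
$$(u,s)\mapsto\phi(u)-|s|\quad\text{on }U\times[-\sigma,\sigma],\qquad \phi(u)=\nu+2\epsilon\|u-p\|,$$
extended by $+\infty$. Its *footprint* $U$ is compact and star-shaped about its *apex* $p$. Its *base* is $\nu$, and its *half-width* $\sigma$ is at least $2\epsilon$. Such an $h_1$ is lower semicontinuous and has compact domain.

Call $u$ *stuck* if it lies in some footprint and, among the pieces whose footprints contain it, every piece with the least $\phi(u)$ has apex $u$.

**Lemma 5.1.** (Proof in Appendix C.1) If $\epsilon<1/2$ and $((u,s),y,z)$ is $\epsilon$-critical for (5), then $u$ is stuck.

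The term $-|s|$ draws proximal calls with long stepsizes away from $s=0$. This lets a wide piece hide a deeper, narrower one from all distant queries, whatever their stepsizes.

**Lemma 5.2.** (Proof in Appendix C.2, Shielding) Let $\sigma\ge D>0$ and $w=4\sqrt{\sigma D}$. Suppose that $h(u',s')\le\bar\nu-|s'|$ on $\mathbb B(u,w)\times[-3\sigma,3\sigma]$. If $\|u-v\|\ge w$ and $|s|\le\sigma$, then for all $\varsigma\in\mathbb R$ and $t>0$,
$$\bar\nu-D-|s|+\frac{\|(u,s)-(v,\varsigma)\|^2}{2t}>\inf\Big\{h+\frac{\|\cdot-(v,\varsigma)\|^2}{2t}\Big\}.$$

**Lemma 5.3.** (Proof in Appendix C.3) For $d\ge3$ there is $c_d\ge1$ with the following property. Let $p,p'$ be independent and uniform in two balls of $\mathbb R^{d-1}$ with radii at least $r$. Then $[p,p']$ passes within distance $w$ of a given point with probability at most $c_d(w/r)^{d-2}$.

The adversary moves the only stuck point on several scales. On scale $j$ it moves a distance of order $r_j$ once every $T_j$ queries.

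**Lemma 5.4.** (Proof in Appendix C.4, The Adversary) Let $d\ge3$, $J\ge1$, $\eta>0$ and $\epsilon<1/2$. Let $1=T_0,T_1,\dots,T_J$ be positive integers, each dividing the next. Let $r_{-1}=0$, and let $r_0,\dots,r_J>0$ satisfy $2r_{j-1}\le r_j\le\eta T_j$. Put
$$D_j=(7j+13)\epsilon\eta T_j,\qquad\sigma_j=3^j\max\{2\epsilon,D_j\},\qquad w_j=4\sqrt{\sigma_jD_j},$$
and assume
$$c_d\,T_j\Big(\frac{2r_{j-2}+w_j}{r_{j-1}}\Big)^{d-2}\le\frac1{16}\qquad(1\le j\le J). \tag{6}$$
Then, for every deterministic method, there is a minimum of pieces $h_1$ on which the method makes at least $T_J$ queries or fails to return an $\epsilon$-critical point. Moreover,
$$\mathrm{dom}\,h_1\subseteq\mathbb B(0,3r_J)\times[-3\sigma_J,3\sigma_J],\qquad h_1(0,0)\le0,\qquad h_1\ge-4\sigma_J .$$

**Theorem 5.5.** (Proof in Appendix C.5) Fix $d$ and $\theta>0$, and let $\epsilon$ be sufficiently small. Consider a deterministic method that returns an $\epsilon$-critical point of every problem (5) satisfying Assumptions 1.1–1.5 with radius $R$ and $F(x^0)-\inf F\le1$.

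(a) If $d\ge7$ and $R=7$, it makes at least $\epsilon^{-\alpha(d)+\theta}$ queries on some such problem.

(b) If $d\ge8$ and $R=1/\epsilon$, it makes at least $\epsilon^{-3+\theta}$ queries on some such problem.

**Remark 5.6.** Theorems 4.3(a) and 5.5(a) show that the optimal deterministic exponent is exactly $3-3/(d-1)$ for $d\ge7$. The hard problems have one constraint, no smooth terms, and $A_n=-1$.

## 6 Conclusions

Given a bounded sublevel set, the $O(\epsilon^{-3})$ bound for Problem (1) can be improved by a power of $\epsilon$ in every dimension. For convex $h_n$ and $d\ge7$, we have determined the best exponent that a deterministic method can attain. We have not determined it for $d\le6$ or for randomized methods. For nonconvex $h_n$ and $d\ge7$, it lies between $3-3/(d-1)$ and $3-3/d$.

# Appendix

Appendices A, B and C contain the proofs for Sections 3, 4 and 5.

## A Proofs for Section 3

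### A.1 Proof of Lemma 3.1

**Part (a).** Compare $x^+$ with $x$ in the proximal problems, and add the descent inequality for the $(L/2)$-smooth function $S$.

**Part (b).** Let $\zeta=L(x-x^+)+\nabla S(x^+)-\nabla S(x)$. Then $\|\zeta\|\le2\epsilon$, and optimality of $x_i^+$ gives
$$\zeta_i\in\nabla f_i(x_i^+)+\partial h_i(x_i^+)+A_i^{\mathsf T}z .$$
The case $i=n$ yields $\|z\|\le\|A_n^\dagger\|(C_f+C_h+2)$. Since $\|Ax^+-b\|=\epsilon\|z\|$, we may take $C_0=2\sqrt n+\|A_n^\dagger\|(C_f+C_h+2)$.

**Part (c).** The point $X(\pi(x))$ is obtained from $x$ by subtracting $A_n^\dagger(Ax-b)$ from the last block. Hence $P(\pi(x))\le F(x)+C\|Ax-b\|\le\Phi(x)+C^2\epsilon/2$. ∎

### A.2 Proof of Lemma 3.2

Fix $c$ and $\zeta\in\partial g(c)$. The function $\tilde g=g-g(c)-\langle\zeta,\cdot-c\rangle$ is convex and nonnegative, and has the same second differences as $g$. Its maximum over an $\ell_1$-ball is attained at a vertex, so
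$$0\le\tilde g(\xi)\le\omega(c,\delta)\qquad\text{if }\|\xi-c\|_1\le\delta. \tag{7}$$

The function $\omega(c,\delta)$ is nondecreasing in $\delta$ and at most $C\delta$. Thus extending the sum defining $M$ to all dyadic $\delta\ge\rho$ adds at most $C$. Rounding $\delta$ up to a power of two gives
$$\omega(c,\delta)\le C\delta^2M(c,\rho)\qquad\text{for all }\delta\ge\rho. \tag{8}$$

Next, for $a\ge1$ there is a constant $C_a$ such that
$$M(c',\rho')\le C_aM(c,\rho)\qquad\text{if }\|c'-c\|\le a\rho'\text{ and }\rho\le a\rho'. \tag{9}$$
Indeed, let $a'\ge1+a\sqrt d$ be a power of two. For dyadic $\delta\ge\rho'$, (7) gives $\omega(c',\delta)\le2d\,\omega(c,a'\delta)$, and $a'\delta\ge\rho$ is dyadic. Divide by $\delta^2$ and sum.

**Part (a).** Sum the bound $\omega(c,\delta)/\delta^2\le C/\delta$ over dyadic $\delta\ge\rho$.

**Part (b).** By (7) and (8), $|\hat\zeta_i-\zeta_i|\le C\rho M(c,\rho)$ and
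$$0\le\tilde g(\xi)\le\omega(c,\rho+\|\xi-c\|_1)\le CE_Q(\xi).$$
The linearization error of $\varphi$ is at most $C\|\xi-c\|^2$. These bounds prove the first claim.

For the second, let $\delta=\|\xi-c'\|$. The terms of $M(c',\delta)$ with scale below $\rho$, if there are any, sum to at most $2\omega(c',\rho)/\delta^2$. By (8) and (9),
$$W(c',\delta)\le\delta^2M(c',\rho)+2\omega(c',\rho)\le CM(c,\rho)(\delta^2+\rho^2)\le CE_Q(\xi).$$

**Part (c).** Let $c'$ range over the centers of the small cubes. Put $\Omega=\omega(c,(d+3)\rho)$, so that $\Omega\le C\rho^2M(c,\rho)$. Fix $\delta\in[\rho/\lambda,\rho)$.

Consider a line parallel to $e_i$ through $\lambda$ of the centers. Let $\psi$ be the restriction of $\tilde g$ to it, parametrized by $\xi_i-c_i$. By (7), $0\le\psi\le\Omega$ on $[-3\rho,3\rho]$. Its nondecreasing right derivative therefore satisfies $|\psi'|\le\Omega/\rho$ on $[-2\rho,2\rho]$. At a center with parameter $a$,
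$$\psi(a+\delta)+\psi(a-\delta)-2\psi(a)\le\delta\,[\psi'(a+\delta)-\psi'(a-\delta)].$$
Each point belongs to at most $3\lambda\delta/\rho$ of the intervals $[a-\delta,a+\delta]$. So the second differences along this line sum to at most $6\lambda\Omega\delta^2/\rho^2$. There are $d\lambda^{d-1}$ lines, whence
$$\sum_{c'}\omega(c',\delta)/\delta^2\le C\lambda^dM(c,\rho).$$

The interval $[\rho/\lambda,\rho)$ contains at most $1+\log_2\lambda$ dyadic numbers. The remaining part of $M(c',\rho/\lambda)$ is $M(c',\rho)$, which is at most $CM(c,\rho)$ by (9). Hence $\sum_{c'}M(c',\rho/\lambda)\le C_2\lambda^d(\log_2\lambda)M(c,\rho)$. Multiply by $(\rho/\lambda)^2$. ∎

### A.3 Proof of Lemma 3.3

Let $\delta=\|\xi-c\|$. If the side of $Q_l$ is at least $\delta$, then $E_{Q_l}(\xi)\le CW(Q_l)\le C\tau$.

Otherwise, let $Q$ be the first cube of the chain whose side $\rho$ is less than $\delta$. Then $\delta\le\max\{\lambda,\sqrt d\}\rho$, where the second entry covers the case $Q=Q_0$. Since $Q$ meets $[c,\xi]$, its center is within $(1+\sqrt d)\delta$ of both $c$ and $\xi$. By (9), $E_Q(\xi)\le C_\lambda W(c,\delta)$, with $C_\lambda$ depending only on $\lambda$ and the data.

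In both cases the right inequality of (2) gives the result. ∎

### A.4 Proof of Lemma 3.4

**Part (a).** Let $\Sigma_l$ be the total weight of $\mathcal T_l$. Lemma 3.2(a) gives $\Sigma_0=O(1)$. We keep the lightest of $\lambda$ layers, so Lemma 3.2(c) gives
$$\Sigma_{l+1}\le C_2\lambda^{d-3}(\log_2\lambda)\Sigma_l\le\lambda^{\bar d-3+\gamma}\Sigma_l .$$
There are at most $\Sigma_l/\tau$ heavy cubes in $\mathcal T_l$. By Lemma 3.2(a), there are none unless $\lambda^l\le C/\tau$. Summing a geometric series bounds their total number by $O(\tau^{-(\bar d-2+\gamma)})$. Each heavy cube produces $\lambda^d$ cubes to examine, and there are $d\lambda^q$ walls.

**Part (b).** Each layer $\mathcal T_0$ has thickness $\rho/(2K)$ and contains a wall.

**Part (c).** The $i$-th coordinate of the wall lies in the range of every retained layer. A point of the wall lies in a cube of $\mathcal T_0$. Whenever it lies in a heavy cube of $\mathcal T_l$, it also lies in one of that cube's subcubes in $\mathcal T_{l+1}$. Follow these cubes until one is not heavy, and prepend their coarse ancestors. ∎

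## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Let $Q$ be the cube selected in S2, and take $c\in Q\cap\mathcal R_k$. If $\xi_Q\notin\mathcal R_k$, then (2), Lemma 3.2(b) and $(I_k)$ give
$$V_k\ge P(\xi_Q)+\kappa_kW(c,\|\xi_Q-c\|)>\Phi(x^k),$$
and S3 keeps $x^k$. Thus $\pi(\bar x^k)\in\mathcal R_k$ in all cases. By (2), $\Phi(\bar x^k)\le\min\{V_k,\Phi(x^k)\}$.

Suppose that a descent step has $c=\pi(x)\in\mathcal R_k$ and $\xi=\pi(x^+)\notin\mathcal R_k$. Put $\delta=\|\xi-c\|\le\|x^+-x\|$. Lemmas 3.1 and 3.2(a), with $L\ge2/\epsilon$, give
$$P(\xi)+\kappa_kW(c,\delta)\le\Phi(x^k)+C\epsilon-\frac{\delta^2}{2\epsilon}+C\kappa_k(\delta+\delta^2).$$
For small $\epsilon$, (3) gives $C\kappa_k\le1/(4\epsilon)$. Also $C\kappa_k\delta\le\delta^2/(4\epsilon)+C^2\kappa_k^2\epsilon$. The right side is therefore at most $\Phi(x^k)+O(\epsilon^{-2\gamma}\tau)\le\Phi(x^k)+\mu$. This contradicts $(I_k)$.

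Finally, each step that does not return lowers $\Phi$ by more than $\epsilon^2/(4L)$. This proves (4). ∎

### B.2 Proof of Lemma 4.2

We have $\|\pi(x^0)\|\le R$. If $\xi\notin\mathcal R_0$, then $\|X(\xi)\|\ge\|\xi\|>R$, so $P(\xi)>F(x^0)+1\ge\Phi(x^0)+\mu$. This proves $(I_0)$.

Assume $(I_k)$. By Lemma 4.1, S5 is well defined and $\pi(x^{k+1})\in\mathcal R_{k+1}$. By Lemma 3.4(b), the next cube $\mathcal C_{k+1}$ exists. Let $c\in\mathcal R_{k+1}$ and $\xi\notin\mathcal R_{k+1}$.

If $\xi\notin\mathcal R_k$, the required inequality follows from $(I_k)$, (4) and $\kappa_{k+1}\ge\kappa_k$.

If $\xi\in\mathcal R_k$, the segment $[c,\xi]$ lies in $\mathcal R_k$ and meets a wall. Lemma 3.4(c) provides a chain of cubes containing the meeting point. They all meet $\mathcal R_k$, so all were probed. By Lemma 3.3, (3) and (4),
$$P(\xi)+\kappa_{k+1}W(c,\|\xi-c\|)\ge V_k-\kappa_{k+1}\tau\ge V_k-\mu>\Phi(x^{k+1})+\mu .\qquad∎$$

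### B.3 Proof of Theorem 4.3

**Part (a).** Suppose that no round up to $k=k^*$ returns. By Lemmas 4.1 and 4.2, the point $\xi=\pi(x^{k+1})$ lies in $\mathcal C_k$. This cube was probed, and its side is at most $\tau$. By (2), Lemma 3.2(a), Lemma 3.1(c) and (4),
$$V_k\le P(\xi)+C\kappa_k\tau\le\Phi(x^{k+1})+C\epsilon+C\kappa_k\tau<V_k-2\mu+O(\epsilon^{-\gamma}\tau).$$
This is impossible for small $\epsilon$. The algorithm therefore returns within $O(\log(1/\epsilon))$ rounds, and Lemma 3.1(b) applies to its output.

Every examined cube has side $\Omega(\tau)$, so computing its weight and probing it cost $O(\log(1/\epsilon))$ calls. By Lemma 3.4(a), one round costs
$$O\big(\tau^{-(\bar d-2+\gamma)}\log(1/\epsilon)+\tau\epsilon^{-3-3\gamma}\big).$$
We have $\tau^{-(\bar d-2)}=\tau\epsilon^{-3}=\epsilon^{-\alpha(d)}$ and $\tau\ge\epsilon$. Hence the total is $O(\epsilon^{-\alpha(d)-4\gamma})$, and $4\gamma\le\theta$.

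**Part (b).** Convexity was used only for Lemma 3.2 and (9). Redefine $M(c,\rho)=1+1/\rho$ and $\hat\zeta=0$. Then (9) and Lemma 3.2(a) are immediate. Lemma 3.2(b) follows from the Lipschitz continuity of $g$ and the inequality $\delta\le(\rho^2+\delta^2)/\rho$. The total weight in Lemma 3.2(c) is now at most $\lambda^{d-1}W(Q)$. All other arguments apply with $\bar d$ replaced by $\max\{d+1,4\}$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Criticality gives $|s-y|\le\epsilon$ and $\mathrm{dist}(z,\partial(2|\cdot|)(y))\le\epsilon$. It also gives a subgradient $(\zeta_u,\zeta_s)\in\partial h_1(u,s)$ with $\|(\zeta_u,\zeta_s+z)\|\le\epsilon$.

Suppose that $s>\epsilon$. Then $y>0$ and $z\ge2-\epsilon$. At any nearby point of $\mathrm{dom}\,h_1$, decreasing $s$ stays within an active piece and raises its value at rate $1$. So every Fréchet subgradient there has last coordinate at least $-1$. Passing to the limit gives $\zeta_s+z\ge1-\epsilon>\epsilon$, a contradiction. The case $s<-\epsilon$ is symmetric.

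Thus $|s|\le\epsilon$. Suppose that $u$ is not stuck. There are finitely many stuck points, so every nearby $(u',s')\in\mathrm{dom}\,h_1$ has $u'$ not stuck and $|s'|<2\epsilon$. All half-widths are at least $2\epsilon$, so some piece active at $(u',s')$ has an apex other than $u'$. Moving toward that apex lowers $h_1$ at rate at least $2\epsilon$. Hence the $u$-part of every Fréchet subgradient there has norm at least $2\epsilon$. In the limit $\|\zeta_u\|\ge2\epsilon$, again a contradiction. ∎

### C.2 Proof of Lemma 5.2

Let $\Gamma(u',s')=-|s'|+\|(u',s')-(v,\varsigma)\|^2/(2t)$. It suffices to find a point of $\mathbb B(u,w)\times[-3\sigma,3\sigma]$ at which $\Gamma<\Gamma(u,s)-D$.

If $t<8\sigma$, move $u$ a distance $w$ toward $v$. This lowers $\Gamma$ by at least $w^2/(2t)>D$.

If $t\ge8\sigma$, let $s'$ be the random variable with values $\pm3\sigma$ and mean $s$. Its variance is at most $9\sigma^2$, so
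$$\mathbb E\,\Gamma(u,s')\le\Gamma(u,s)-2\sigma+\frac{9\sigma^2}{2t}<\Gamma(u,s)-\sigma .$$
One of the two values of $s'$ gives the required point. ∎

### C.3 Proof of Lemma 5.3

Suppose that a point $o\in[p,p']$ is within $w$ of the given point $v$. If $o$ lies in the half of the segment nearer to $p$, then $p=p'+a(o-p')$ for some $a\in[1,2]$. So $p$ is within $2w$ of a line through $p'$ and $v$. Conditionally on $p'$, comparing the volumes of a cylinder and a ball bounds this probability by a dimensional constant times $(w/r)^{d-2}$. The other half is symmetric. ∎

### C.4 Proof of Lemma 5.4

The adversary lays pieces one at a time. It answers each query according to the minimum of the pieces laid so far. Volumes below are relative to the ball in question. Note that (6) implies
$$2r_{j-2}+w_j\le r_{j-1}. \tag{10}$$

**Step 1: the tip.** The adversary keeps a *tip* $p\in\mathbb R^{d-1}$ and a *height* $\nu$, both initially zero. It uses two operations.

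- A *basin* is a piece with apex $p$ and base $\nu$. Laying it changes neither the tip nor the height.
- A *move of level $j$* goes to a point $\hat p$ with $\|\hat p-p\|\le3r_j$. It lays the piece with footprint $[p,\hat p]$, apex $\hat p$, base $\nu-7\epsilon r_j$ and half-width $2\epsilon$. This apex and base become the new tip and height.

At all times every piece has $\phi\ge\nu$, and only the tip can be stuck. Indeed, a new piece can make no point stuck except its own apex. In a move, the new piece has $\phi(p)\le\nu-\epsilon r_j$ at the old tip, below all earlier pieces. So the old tip ceases to be stuck unless it equals the new one.

**Step 2: phases.** A *phase of level $j$* is given a ball $\mathcal A$ of radius $r_j$ containing the tip, and a compact set $G\subseteq\mathcal A$ of volume at least $3/4$. It receives $T_j$ queries. When the last of them has been asked but not yet answered, the phase offers a set of *exits* in $G$ of volume at least $1/2$. Once any exit is selected, the phase *closes*. It then ends with the tip at that exit and all its queries answered.

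Let $p$ be the tip at the start of the phase. The phase first lays a basin with half-width $3\sigma_j$ and footprint
$$U=\bigcup_{\hat p\in G}\big([p,\hat p]+\mathbb B(0,2r_{j-1})\big)\subseteq\mathbb B(p,3r_j).$$
This set is compact and star-shaped about $p$. The rest is defined by induction on $j$.

*Level $0$.* Receive one query and offer all of $G$. To close, make a move of level $0$ to the selected exit, and then answer the query.

*Level $j\ge1$.* Run $T_j/T_{j-1}$ consecutive phases of level $j-1$, called *children*, in the ball $\mathcal A'=\mathbb B(p,r_{j-1})$. Let $\mathcal V$ be the set of centers of the queries received so far in the present phase. For $p'\in\mathcal A'$, define the compact set
$$G(p')=\{p''\in\mathcal A':\ \mathrm{dist}([p',p''],\mathcal V)\ge2r_{j-2}+w_j\}.$$
Call $p'$ *free* if $G(p')$ has volume at least $3/4$. By Lemma 5.3 and (6), at most $1/16$ of all pairs $(p',p'')$ violate the distance condition. By Markov's inequality, the points that are not free have volume at most $1/4$.

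The first child starts at $p$, which is free because $\mathcal V$ is empty. When a child other than the last offers its exits, select a free exit, with that child's last query included in $\mathcal V$, and close the child. A child that starts at $p'$ is given the set $G(p')$.

When the last child offers its exits, call a pair $(p',\hat p)\in\mathcal A'\times\mathcal A$ *blocked* if $\mathrm{dist}([p',\hat p],\mathcal V)<w_j$. By Lemma 5.3 and (6), at most $1/16$ of the pairs are blocked. So the points $\hat p$ that are blocked with at least half of $\mathcal A'$ have volume at most $1/8$. Offer all other points of $G$ as exits. Their volume is at least $5/8$.

For each offered $\hat p$, some exit $p'$ of the last child makes $(p',\hat p)$ unblocked. To close at $\hat p$, close the last child at such a $p'$ and make a move of level $j$ to $\hat p$. Its length is at most $r_{j-1}+2r_j\le3r_j$.

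**Step 3: the pieces of a phase.** Consider a phase of level $j\ge1$ with initial height $\nu$ and basin footprint $U$. Every other piece laid in it, including those of its descendants, has the following properties.

(i) The $w_j$-neighborhood of its footprint lies in $U$.

(ii) Its half-width is at most $\sigma_j$.

(iii) It has $\phi\ge\bar\nu-D_j$, where $\bar\nu=\nu+6\epsilon r_j$ is an upper bound for the basin's $\phi$.

For (i), all footprints of a child lie in that child's basin footprint. This is clear at level $0$ and follows from (i) by induction. The child's basin footprint lies in $\mathbb B(p,r_{j-1}+2r_{j-2})$, and the closing segment lies within $r_{j-1}$ of $[p,\hat p]$. Now apply (10).

Property (ii) follows from $3\sigma_{j-1}\le\sigma_j$ and $2\epsilon\le\sigma_j$.

For (iii), the phase contains $T_j/T_i$ moves of each level $i\le j$. Together they lower the height by at most $7(j+1)\epsilon\eta T_j$. Adding $6\epsilon r_j$ gives at most $D_j$.

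**Step 4: consistency.** Run one phase of level $J$ with $\mathcal A=G=\mathbb B(0,r_J)$, and close it at any exit. Let $h_1$ be the minimum of all pieces. We show that every answer is correct for $h_1$.

Take a query with center $v$ and a piece laid after it was answered. Consider the phase of lowest level $j$ that contains both. Then $j\ge1$, and the basin of this phase was present when the query was answered.

The piece is either the closing move of this phase, or belongs to a child that started after the query. In both cases its footprint is at distance at least $w_j$ from $v$, by construction. So the piece does not affect a value query. For a proximal query, Step 3 and Lemma 5.2 show that each of its points has a proximal objective strictly larger than the minimum at the time of the answer. The set of minimizers is therefore unchanged.

**Step 5: conclusion.** If the method stops after fewer than $T_J$ queries, fill the remaining ones with value queries at its output. The final move keeps distance at least $w_J$ from all centers, so the $u$-part of the output is not the final tip. By Step 1 and Lemma 5.1, the output is not $\epsilon$-critical.

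The first basin gives $h_1(0,0)\le0$. Step 3 gives the stated domain and $h_1\ge-D_J-3\sigma_J\ge-4\sigma_J$. ∎

### C.5 Proof of Theorem 5.5

Let $\gamma=\min\{\theta/3,1/10\}$ and $\eta=\epsilon^{2-\gamma}$. Choose an integer $I\ge2$ with $(2-\gamma)(5/7)^{I-1}\le\gamma/2$, and put
$$t_0=0,\qquad t_j=(2-\gamma)(5/7)^{I-j}\quad(1\le j\le I).$$
We append one or two larger exponents below, ending with $t_J\le3-2\gamma$. None of these choices depends on $\epsilon$.

Let $T_j$ be the largest power of two not exceeding $\epsilon^{-t_j}$. Set $r_j=\eta T_j$ for $j<J$, and $r_J=2r_{J-1}$. For small $\epsilon$, these satisfy $2r_{j-1}\le r_j\le\eta T_j$, and $\sigma_J=O(\epsilon^\gamma)$.

We have $w_j=O(\epsilon\sqrt{\eta T_j})$ for $j\le I$, and $w_j=O(\epsilon\eta T_j)$ for $j>I$. Comparing powers of $\epsilon$, we see that (6) holds for small $\epsilon$ provided that

$$(d-2)(t_{j-1}-t_{j-2})>t_j\qquad(2\le j\le J), \tag{11}$$
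$$(d-2)(\gamma/2+t_{j-1}-t_j/2)>t_j\qquad(1\le j\le I), \tag{12}$$
$$(d-2)(1+t_{j-1}-t_j)>t_j\qquad(I<j\le J). \tag{13}$$

Let $d\ge7$. For $2\le j\le I$, the left sides of (11) and (12) are at least $\frac{50}{49}t_j$ and $\frac{15}{14}t_j$, respectively. For $j=1$, (12) follows from $t_1\le\gamma/2$. It remains to treat $j>I$, where we use
$$t_I-t_{I-1}=\tfrac27(2-\gamma)>0.54 .$$

**Part (a).** Take $J=I+1$ and $t_J=(3-2\gamma)(d-2)/(d-1)$, which exceeds $t_I$. Inequality (11) holds because $0.54>3/(d-1)$. Inequality (13) reduces to $3-\gamma>3-2\gamma$. Here $r_J\le2$, so for small $\epsilon$ every feasible point of $\mathrm{dom}\,F$ has norm at most $7$.

**Part (b).** Take $J=I+2$, $t_{I+1}=2.55-\gamma$ and $t_{I+2}=3-2\gamma$. Now $d-2\ge6$. For $j=I+1$, the left sides of (11) and (13) are at least $3.24$ and $2.7$. For $j=I+2$, both are at least $3.3$. Here $r_J=O(\epsilon^{-0.55})$, so $R=1/\epsilon$ is admissible.

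In both parts, the problem supplied by Lemma 5.4 satisfies Assumptions 1.1–1.5, and $F(x^0)-\inf F\le4\sigma_J\le1$. The method must therefore make at least $T_J\ge\frac12\epsilon^{-t_J}$ queries. We have $t_J\ge\alpha(d)-2\gamma$ in (a) and $t_J=3-2\gamma$ in (b). Since $2\gamma<\theta$, both claims follow. ∎
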